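\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Condition Number Bound for a\\
Direct Parallel-in-Time Quasi-Boundary Value Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jiang, Liu and Wang recover a space-dependent heat source by a quasi-boundary
value method whose discrete equations can be solved in parallel in time. Their
main theorem concerns the time discretization matrix $B$ for $n$ steps of size
$\tau=T/n$, with $T$ fixed and regularization parameter $\beta$. If the design
parameter is $\alpha=1/\tau+\tau/\beta$ and $c=\beta/\tau^2>1$, then $B$ is
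diagonalizable and an explicit eigenvector matrix $V$ has condition number
$\kappa_1(V)=\mathcal O(cn)$. We give a short, self-contained proof. One
telescoping sum yields $V^{-1}$ in closed form, and one sum of squares bounds
its denominators from below. The argument has no case distinctions, and it
gives an explicit constant for all $n\ge1$ and $c\ge1$. For the same $\alpha$
and an a priori smoothness bound on the source, we also derive the convergence
rates of the method from a single estimate.
\end{abstract}

\begin{keyword}
inverse source problem \sep quasi-boundary value method \sep diagonalization
\sep parallel-in-time \sep condition number \sep discrete orthogonality
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fix a final time $T>0$ and a bounded domain $\Omega$ of dimension at most three
with piecewise smooth boundary. The problem behind this paper is to find the
source $f\in L^2(\Omega)$ in
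\begin{equation}\label{isp}
\begin{cases}
u_t-\Delta u=f & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=\phi,\quad u(\cdot,T)=g & \text{in }\Omega.
\end{cases}
\end{equation}
The initial state $\phi$ is known, but instead of $g$ one has a measurement
$g_\delta$ with $\|g-g_\delta\|_2\le\delta$. Since $f$ does not depend
continuously on $g$ in $L^2(\Omega)$, the problem has to be regularized.

Quasi-boundary value methods do this by perturbing the final condition. Yang,
Fu and Li \cite{YFL} add a small multiple of $f$. Wei and Wang \cite{WW}, in a
time-fractional setting, add a small multiple of an elliptic operator applied
to $f$. Baz\'an et al.\ \cite{BBLLP} analyze such methods as filters and
implement them with matrix exponentials.

A space-time discretization of the perturbed problem couples all time levels.
They can be decoupled by diagonalizing the time discretization matrix, a
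parallel-in-time (PinT) technique due to Maday and R{\o}nquist \cite{MR}; see
\cite{GWZ} for a survey and \cite{Liu} for an application to backward heat
conduction. The price is a roundoff error governed by the condition number of
the eigenvector matrix. For a forward scheme, Liu, Wang, Wu and Zhou
\cite{LWWZ} bounded this number with the help of the Christoffel--Darboux
formula.

For \eqref{isp}, Jiang, Liu and Wang \cite{JLW} introduced a method with a
regularization parameter $\beta$ and a design parameter $\alpha$. Their main
result \cite[Lemma~3.1 and Theorem~3.1]{JLW} is the following. With $n$ time
steps of size $\tau=T/n$, if $\alpha=1/\tau+\tau/\beta$ and
$c=\beta/\tau^2>1$, then the time discretization matrix is diagonalizable, and
its eigenvector matrix $V$, given in \eqref{V} below, satisfies
$\kappa_1(V)=\mathcal O(cn)$ for fixed $T$. Theirs is the only earlier proof
that we know of. It uses five lemmas, which exclude multiple roots of a
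polynomial, locate the roots, express $V^{-1}$ through Lagrange polynomials,
compute the coefficients of those polynomials, and bound a denominator from
below. The last step is an argument by contradiction through a chain of
trigonometric inequalities, valid for $n>11$.

In this paper we prove the theorem for all $n\ge1$ and $c\ge1$, with an
explicit constant. From \cite{JLW} we take the eigenvectors and the elementary
bounds on the moduli of the roots, both of which we verify again, and the
resulting bound on $\|V\|_1$. Two observations replace the rest. First, the
columns of $V$ obey a Fourier-type orthogonality relation, which gives $V^{-1}$
without interpolation. Second, the denominators in this relation have the form
$\sum_k(1-z^k)$ with $|z|\le1$, and pairing the $k$th term with its mirror
image bounds them from below in one line. The simplicity of the roots comes out
as a by-product. The first observation is in the spirit of the classical
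Christoffel--Darboux identity and of the usual pairing of left and right
eigenvectors.

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:diag} contains
the whole proof of the condition number bound. Section~\ref{sec:conv}, which is
independent of it, shortens the convergence analysis of \cite{JLW} and corrects
a misprint there. Section~\ref{sec:end} concludes.

\section{The quasi-boundary value method and its PinT implementation}
\label{sec:method}

\subsection{The regularized problem and its finite difference scheme}

The method of \cite{JLW} replaces the condition $u(\cdot,T)=g$ in \eqref{isp} by
\begin{equation}\label{qbv}
u(\cdot,T)+\beta(\alpha f-\Delta f)=g_\delta,\qquad \beta>0,\quad \alpha\ge0,
\end{equation}
where $\Delta$ is the Dirichlet Laplacian. Let $\Delta_h$ be its finite
difference matrix. Backward Euler steps of size $\tau=T/n$, started from
$u^0=\phi_h$, give
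\[
\alpha f_h-\Delta_hf_h+u^n/\beta=g_{\delta,h}/\beta,\qquad
(u^k-u^{k-1})/\tau-\Delta_hu^k-f_h=0\quad(1\le k\le n).
\]
With the unknowns ordered as $f_h,u^1,\dots,u^n$, the system matrix is
$A_h=B\otimes I_h-I_t\otimes\Delta_h$. Here $I_h$ and $I_t$ are identity
matrices and
\begin{equation}\label{B}
B=\begin{bmatrix}
\alpha&0&\cdots&0&1/\beta\\
-1&1/\tau&&&\\
-1&-1/\tau&1/\tau&&\\
\vdots&&\ddots&\ddots&\\
-1&&&-1/\tau&1/\tau
\end{bmatrix}\in\mathbb R^{(n+1)\times(n+1)}.
\end{equation}
We number the rows and columns of $B$ from $0$ to $n$.

\subsection{The direct PinT solver}

A diagonalization $B=VDV^{-1}$ gives
\[
A_h^{-1}=(V\otimes I_h)\,(D\otimes I_h-I_t\otimes\Delta_h)^{-1}\,
(V^{-1}\otimes I_h).
\]
The middle factor consists of $n+1$ independent spatial solves. The outer
factors may amplify rounding errors, and this is measured by
$\kappa_1(V)=\|V\|_1\|V^{-1}\|_1$, where $\|\cdot\|_1$ is the largest absolute
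column sum.

\section{The diagonalization of $B$ and the condition number of $V$}
\label{sec:diag}

Throughout this section,
\[
n\ge1,\qquad N=n+1,\qquad \alpha=1/\tau+\tau/\beta,\qquad c=\beta/\tau^2\ge1.
\]
Let $\mu_1,\dots,\mu_N$ be the roots, listed with multiplicity, of
\begin{equation}\label{root}
c+\mu+\mu^2+\cdots+\mu^N=0.
\end{equation}
They are nonzero, and they are zeros of
\[
\psi(x):=(x-1)(c+x+\cdots+x^N)=x^{N+1}+(c-1)x-c.
\]
Thus every root $\mu$ satisfies
\begin{equation}\label{tri}
\mu^{N+1}-\mu=-c(\mu-1),\qquad\text{equivalently}\qquad \mu^N=c/\mu-(c-1).
\end{equation}

For a root $\mu$, put $v_0=(\mu-1)/\tau$ and $v_k=\mu^{k+1}-\mu$ for
$1\le k\le n$. Using $1-\tau\alpha=-1/c$ and $\tau/\beta=1/(c\tau)$, we read off
from \eqref{B} and \eqref{tri} that
\begin{align*}
[(I_t-\tau B)\bm v]_0&=-\frac{(\mu-1)+(\mu^N-\mu)}{c\tau}
=\frac{\mu-1}{\tau\mu}=\frac{v_0}{\mu},\\
[(I_t-\tau B)\bm v]_k&=(\mu-1)+(\mu^k-\mu)=\frac{v_k}{\mu},
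\qquad 1\le k\le n.
\end{align*}
Hence $BV=VD$, where $D=\diag\big((1-1/\mu_j)/\tau\big)_{j=1}^N$ and
\begin{equation}\label{V}
V=\begin{bmatrix}
(\mu_1-1)/\tau&\cdots&(\mu_N-1)/\tau\\
\mu_1^2-\mu_1&\cdots&\mu_N^2-\mu_N\\
\vdots&&\vdots\\
\mu_1^N-\mu_1&\cdots&\mu_N^N-\mu_N
\end{bmatrix}.
\end{equation}
This is the matrix of \cite{JLW}, with the same scaling of the columns. Its rows
are numbered from $0$ to $n$.

To each root we attach the numbers
\begin{equation}\label{s}
s_j:=\sum_{k=1}^N\mu_j^{-k}=-c\mu_j^{-N-1},\qquad d_j:=N-s_j.
\end{equation}
The two expressions for $s_j$ agree by \eqref{root}, divided by $\mu_j^{N+1}$.

Our first lemma collects all the inequalities that we need. Its first
assertion is proved by the Enestr\"om--Kakeya argument, as in
\cite[Lemma~3.2]{JLW}.

\begin{lemma}\label{lem:bound}
For $1\le j\le N$ we have $1\le|\mu_j|^N\le2c-1$ and $|d_j|\ge N/4$.
\end{lemma}

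\begin{proof}
Write $\mu=\mu_j$ and $z=1/\mu$. If $|\mu|<1$, then
$c=|\mu^{N+1}+(c-1)\mu|<c$, which is impossible. So $|z|\le1$, and \eqref{tri}
gives $|\mu|^N\le c+(c-1)$.

For $|a|,|b|\le1$, expanding the square gives
$|1-a-\bar b|^2\le3-2\re a-2\re b+2\re(ab)$. Take $a=z^k$ and $b=z^{N+1-k}$, so
that $ab=-s_j/c$ by \eqref{s}, and sum over $k$:
\begin{equation}\label{sos}
0\le\sum_{k=1}^N\big|1-z^k-\bar z^{\,N+1-k}\big|^2
\le3N-\Big(4+\frac{2N}{c}\Big)\re s_j.
\end{equation}
Therefore $\re s_j\le3N/4$, and $|d_j|\ge\re d_j\ge N/4$.
\end{proof}

The second lemma inverts $V$.

\begin{lemma}\label{lem:inverse}
The roots $\mu_1,\dots,\mu_N$ are distinct, and $V$ has the inverse $W$ with
entries
\begin{equation}\label{W}
W_{i0}=\frac{\tau s_i}{d_i},\qquad
W_{ik}=\frac{\mu_i^{-k-1}}{d_i}\qquad(1\le i\le N,\ 1\le k\le n).
\end{equation}
\end{lemma}

\begin{proof}
Consider the polynomial
\[
h_i(x):=\sum_{k=1}^N\mu_i^{-k}(x^k-1)=\sum_{k=1}^N(x/\mu_i)^k+c\mu_i^{-N-1}.
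\]
On multiplying by $x-\mu_i$ the last sum telescopes, and \eqref{tri} gives
\begin{equation}\label{tel}
(x-\mu_i)h_i(x)=\mu_i^{-N}\big[x^{N+1}+(c/\mu_i-\mu_i^N)x-c\big]
=\mu_i^{-N}\psi(x).
\end{equation}
Now $h_i(\mu_i)=d_i$, which is nonzero by Lemma~\ref{lem:bound}. So each $\mu_i$
is a simple zero of $\psi$, and the roots are distinct. Putting $x=\mu_j$ in
\eqref{tel} then shows that $h_i(\mu_j)=0$ for $j\ne i$.

By \eqref{s} and \eqref{tri},
$s_i(\mu_j-1)=\mu_i^{-N-1}(\mu_j^{N+1}-\mu_j)$. Row $0$ of $V$ therefore
supplies the term $k=N$ in
\[
(WV)_{ij}=\frac1{d_i}\sum_{k=1}^N\mu_i^{-k-1}(\mu_j^{k+1}-\mu_j)
=\frac{\mu_j}{\mu_i}\,\frac{h_i(\mu_j)}{d_i}.
\]
This equals $1$ for $i=j$ and $0$ otherwise.
\end{proof}

The main theorem now follows by adding up the columns.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\tau=T/n$, $\alpha=1/\tau+\tau/\beta$ and $c=\beta/\tau^2\ge1$.
Then $B$ has $n+1$ distinct eigenvalues, $B=VDV^{-1}$ with $V$ as in \eqref{V},
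and
\[
\|V\|_1\le(4+2/T)\,cn,\qquad \|V^{-1}\|_1\le4\max\{1,2T\}.
\]
In particular $\kappa_1(V)=\mathcal O(cn)$, with a constant depending only
on $T$.
\end{theorem}

\begin{proof}
The diagonalization and the distinctness of the eigenvalues follow from $BV=VD$
and Lemma~\ref{lem:inverse}. By Lemma~\ref{lem:bound}, $|\mu_j|^k\le2c$ for
$1\le k\le N$ and $|\mu_j-1|\le2c$. Each column sum of $V$ is thus at most
$2c/\tau+4cn=(4+2/T)cn$.

The same lemma gives $|\mu_i|\ge1$, hence $|s_i|\le N$, and $|d_i|\ge N/4$. So
$|W_{i0}|\le4\tau$ and $|W_{ik}|\le4/N$ for $k\ge1$. Each column sum of $W$ is
thus at most $4\max\{N\tau,1\}$, and $N\tau=T+\tau\le2T$.
\end{proof}

For $\beta=\tau\delta^{1/2}$ and $\tau\le\delta^{1/2}$ we have
$c=\delta^{1/2}n/T\ge1$. Theorem~\ref{thm:main} then gives the quadratic growth
bound $\kappa_1(V)=\mathcal O(\delta^{1/2}n^2)$ of \cite{JLW}.

\begin{remark}
For $c=1$ the $\mu_j$ are the $(N+1)$st roots of unity other than $1$, and
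$d_j=N+1$. Lemma~\ref{lem:inverse} is then the orthogonality relation of the
discrete Fourier transform. In general $d_j=n+2+(c-1)\mu_j^{-n-1}$, which is the
quantity whose modulus is shown in \cite[Lemma~3.5]{JLW} to exceed $n/2$ for
$n>11$. Inequality \eqref{sos} gives up a factor of about two in that bound,
which does not affect the order of $\kappa_1(V)$.
\end{remark}

\begin{remark}
Some restriction on $c$ is needed. For $n=1$ and $c=1/4$, the matrix
$I_t-\tau B$ has the double eigenvalue $-2$ and is not scalar, so $B$ is not
diagonalizable.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

The other theorem of \cite{JLW} estimates the error of the continuous
regularized problem in three ranges of smoothness. We use the same
eigenfunction expansion, but treat the three ranges together.

Let $0<\sigma_1\le\sigma_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$,
with orthonormal eigenfunctions $X_l$. Write $w_l=(w,X_l)$ for
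$w\in L^2(\Omega)$, and put $\gamma_l=1-e^{-\sigma_lT}$. Let $f$ be the source in
\eqref{isp}, and let $f^\delta$ be the source obtained when \eqref{qbv} replaces
the final condition. We assume that, for some $p>0$ and $E>0$,
\begin{equation}\label{prior}
\|g-g_\delta\|_2\le\delta,\qquad \sum_{l\ge1}\sigma_l^pf_l^2\le E^2.
\end{equation}

\begin{theorem}\label{thm:conv}
Assume \eqref{prior}, and let $\tau,\beta>0$ and $\alpha=1/\tau+\tau/\beta$. With
$\nu=\min\{p/2,1\}$ and $C=2\sigma_1^{\nu-p/2}/\gamma_1$, we have
\begin{equation}\label{err}
\|f^\delta-f\|_2\le\frac{\tau\delta}{\beta}
+CE\Big(\frac\beta\tau\Big)^{\nu}+CE\tau^\nu.
\end{equation}
In particular, $\|f^\delta-f\|_2$ is at most
\begin{enumerate}
\item[(1)] $(1+C)E^{\frac2{p+2}}\delta^{\frac p{p+2}}+CE\tau^{p/2}$, if $p<2$ and
$\beta=\tau(\delta/E)^{\frac2{p+2}}$;
\item[(2)] $(1+C)(E\delta)^{1/2}+CE\tau$, if $p\ge2$ and
$\beta=\tau(\delta/E)^{1/2}$;
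\item[(3)] $(1+C)\sqrt{1+\tau}\,(E\delta)^{1/2}+CE\tau$, if $p\ge2$ and
$\beta=\tau(\delta/E)^{1/2}/\sqrt{1+\tau}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\eta=\alpha\beta=\beta/\tau+\tau$ and $r_l=\eta\sigma_l+\beta\sigma_l^2$.
Solving the heat equation mode by mode gives
\[
g_l=e^{-\sigma_lT}\phi_l+\frac{\gamma_l}{\sigma_l}f_l,\qquad
(g_\delta)_l=e^{-\sigma_lT}\phi_l+\frac{\gamma_l+r_l}{\sigma_l}f^\delta_l,
\]
and hence
\[
f^\delta_l-f_l=\frac{\sigma_l}{\gamma_l+r_l}\,(g_\delta-g)_l
-\frac{r_l}{\gamma_l+r_l}\,f_l.
\]
The first fraction is at most $1/\eta$. Since $\beta\le\eta^2$, we have
$r_l\le2\eta\sigma_l$ whenever $\eta\sigma_l\le1$. The second fraction therefore
satisfies
\[
\frac{r_l}{\gamma_l+r_l}\le\frac2{\gamma_1}\min\{1,\eta\sigma_l\}
\le\frac2{\gamma_1}(\eta\sigma_l)^\nu\le C\eta^\nu\sigma_l^{p/2}.
\]
By Parseval's identity and \eqref{prior},
$\|f^\delta-f\|_2\le\delta/\eta+CE\eta^\nu$. Now $\eta\ge\beta/\tau$ and
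$\eta^\nu\le(\beta/\tau)^\nu+\tau^\nu$ give \eqref{err}. Substituting the stated
values of $\beta$ gives (1)--(3).
\end{proof}

\begin{remark}
These bounds imply the three cases of \cite[Theorem~4.1]{JLW}, once a misprint
in the arXiv version is removed. In case (2) there, the constant $C_2$ is
multiplied by an extra factor $(E\delta)^{1/2}$ that the derivation does not
produce. With that factor the bound is false. Indeed, take $p=2$,
$f=EX_1/\sigma_1$ and $g_\delta=g$. As $\tau\to0$ the error tends to
$(E\delta)^{1/2}/\big(\gamma_1+\sigma_1(\delta/E)^{1/2}\big)$. Since
$\gamma_1<1$, this exceeds
$(E\delta)^{1/2}\big(1+C_2(E\delta)^{1/2}\big)$ for small $\delta$.
\end{remark}

\section{Conclusions}\label{sec:end}

For $\alpha=1/\tau+\tau/\beta$ and $\beta\ge\tau^2$, the bound
$\kappa_1(V)=\mathcal O(cn)$ of Jiang, Liu and Wang reduces to the telescoping
identity \eqref{tel} and the sum of squares \eqref{sos}. Formula \eqref{W} also
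gives $V^{-1}$ from the roots in $\mathcal O(n^2)$ arithmetic operations. The
method itself is unchanged, and we refer to \cite{JLW} for numerical examples.
Our argument does not cover the choice $\alpha=0$ or sources of the form
$f(x)q(t)$ with nonconstant $q$, whose conditioning is also left open there.

\end{document}
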